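# On the Pitman Admissibility of Rank Autocorrelations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Spearman-Wald-Wolfowitz and Kendall autocorrelations are not optimal against ARMA alternatives at any innovation density. We ask whether another rank statistic, with fixed scores, can beat them at all densities simultaneously. The answer depends on the shape of the innovations. Without restrictions, every rank autocorrelation with monotone scores is Pitman-admissible. Over symmetric unimodal densities, or over log-concave ones, such an autocorrelation is admissible only if it is optimal somewhere, and otherwise it is dominated by a uniform margin. In particular, van der Waerden's is the only admissible one using the same scores twice. We give an explicit rank autocorrelation whose efficiency with respect to Spearman's and Kendall's exceeds 1.02 at every symmetric unimodal density and 1.01 at every log-concave one. No linear serial rank statistic can guarantee 1.085.

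## 1. Introduction

A test is *Pitman-inadmissible* over a class of densities if some competitor has asymptotic relative efficiency (ARE) at least one throughout the class, and larger than one somewhere. The classical example is Student's test. Chernoff and Savage [3] proved that the van der Waerden test satisfies

$$\mathrm{ARE}_f(\mathrm{vdW}/\mathrm{Student})\ge 1, \tag{1.1}$$

with equality at Gaussian $f$ only. Hallin [8] obtained the same conclusion for correlogram-based tests in time series; see [18] for a unified treatment. In these results, the dominated procedure is a Gaussian one.

Comparisons between two rank tests look different. For the Wilcoxon test, Hodges and Lehmann [13] found the sharp bounds

$$0\le \mathrm{ARE}_f(\mathrm W/\mathrm{vdW})\le 6/\pi. \tag{1.2}$$

Gastwirth [6] treated other scores, and Loh [17] and Capéraà [2] studied the effect of tail orderings. Uniform dominance cannot occur in that setting, since each monotone score function is optimal at some density.

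This argument is not available for serial rank statistics. The autocorrelations of Spearman-Wald-Wolfowitz (SWW) [21] and of Kendall [5], which are asymptotically equivalent, are optimal at no density. Hallin, Swan and Verdebout [12] point this out, as do Hallin and Paindaveine [10] in the multivariate case, and both papers stress that these statistics nevertheless perform very well. In [12], the serial bound

$$\mathrm{ARE}^*_f(\mathrm{SWW}/\mathrm{vdW})\le (6/\pi)^2 \tag{1.3}$$

is established for symmetric $f$. The numerical values given there fall on both sides of one, even for symmetric log-concave densities. Van der Waerden therefore does not dominate SWW. Does any rank statistic? To our knowledge, this question has not been considered.

We answer it for all rank autocorrelations with monotone scores, and obtain in particular a Chernoff-Savage result between two rank tests. For an explicit autocorrelation $K^\star$,

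$$\mathrm{ARE}^*_f(K^\star/\mathrm{SWW})>
\begin{cases}1.02&\text{for all symmetric unimodal } f,\\ 1.01&\text{for all log-concave } f.\end{cases} \tag{1.4}$$

Unlike (1.1), this holds with a margin. As in (1.1), the scores are fixed in advance; adaptive procedures [16], which estimate the density, are not part of the comparison.

Section 2.1 recalls the nonserial situation. Section 2.2 characterizes the admissible rank autocorrelations, with and without shape restrictions. Section 2.3 proves (1.4) and bounds the best possible margin. Numerical values are given in Section 3.

## 2. Pitman admissibility of rank-based procedures

Let $\mathcal F_2$ be the class of absolutely continuous densities $f$ such that $\{f>0\}$ is an interval, with mean zero, finite variance and finite Fisher information for location. Write $F$ for the distribution function and $\varphi_f:=-f'/f$. The density-quantile function $h:=f\circ F^{-1}$ (see [19]) is absolutely continuous on $[0,1]$, positive on $(0,1)$, and satisfies

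$$h(0)=h(1)=0,\qquad -h'=\varphi_f\circ F^{-1}\in L^2,\qquad (F^{-1})'=1/h. \tag{2.1}$$

Conversely, any such $h$ for which $1/h$ has a square-integrable primitive comes from exactly one $f\in\mathcal F_2$.

Denote by $\mathcal F_{\rm S}$, $\mathcal F_{\rm U}$ and $\mathcal F_{\rm LC}$ the symmetric, unimodal and log-concave members of $\mathcal F_2$, and put $\mathcal F_{\rm SU}:=\mathcal F_{\rm S}\cap\mathcal F_{\rm U}$. The first three classes correspond to $h$ being symmetric about $1/2$, unimodal and concave, respectively. A concave $h$ satisfies

$$\frac uv\le\frac{h(u)}{h(v)}\le\frac{1-u}{1-v},\qquad 0<u<v<1. \tag{2.2}$$

By a *score function* we mean a non-decreasing, non-constant, square-integrable function on $(0,1)$ with integral zero. Inner products and norms are those of $L^2$.

### 2.1. The nonserial case

In location and regression problems, the efficacy of the rank test with score function $J_1$ is proportional to $\langle J_1,-h'\rangle/\|J_1\|$; see [7]. The function

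$$A(u):=\int_u^1J_1(w)\,dw \tag{2.3}$$

is concave, positive on $(0,1)$, and zero at both ends. It is thus the density-quantile function of some $f\in\mathcal F_{\rm LC}$. By the Cauchy-Schwarz inequality, only the multiples of $J_1$ are fully efficient at that $f$. Every score function is therefore admissible over any class containing $\mathcal F_{\rm LC}$.

### 2.2. The serial case

Let $\mathcal K$ be the space of square-integrable kernels $K(u,v)$ on $(0,1)^2$ that integrate to zero in each variable. A nonzero $K\in\mathcal K$ defines the linear serial rank statistic

$$n^{-1/2}\sum_{t=2}^n a_n(R_t,R_{t-1}),\qquad a_n(i,j):=\mathrm E\,K(U_{(i)},U_{(j)}),$$

where the $R_t$ are the ranks of the observations and the $U_{(i)}$ are uniform order statistics.

Consider the alternatives $X_t=\theta n^{-1/2}X_{t-1}+\varepsilon_t$, with innovation density $f$. By Hallin, Ingenbleek and Puri [9], the statistic is asymptotically normal, with variance $\|K\|^2$ and mean $\theta\langle K,S_f\rangle$, where

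$$S_f:=(-h')\otimes F^{-1},\qquad\text{that is,}\qquad S_f(u,v)=\varphi_f(F^{-1}(u))\,F^{-1}(v).$$

This result extends from smooth kernels to all of $\mathcal K$ by approximation and contiguity, because the null variance of the statistic is at most $\|K\|^2$. Hence

$$\mathrm{ARE}^*_f(K/J)=\frac{\langle K,S_f\rangle^2\,\|J\|^2}{\langle J,S_f\rangle^2\,\|K\|^2}. \tag{2.4}$$

The same ratio applies at other lags and against other ARMA alternatives [11].

The *rank autocorrelation* with score functions $J_1,J_2$ has kernel $J=J_1\otimes J_2$. **From now on, $J$ is always of this form**, and $A$ is given by (2.3). Its competitors $K\in\mathcal K$ are arbitrary. Note that

$$\langle J,S_f\rangle=\Big(\int h\,dJ_1\Big)\langle J_2,F^{-1}\rangle>0\qquad\text{for all } f\in\mathcal F_2.$$

We call $J$ *optimal at $f$* if it is a positive multiple of $S_f$. In view of (2.1), $J$ is optimal at some density if and only if

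$$A(u)\,dJ_2(u)=m\,du\quad\text{on }(0,1),\ \text{for a constant } m>0. \tag{2.5}$$

That density is log-concave, since $A$ is concave. For SWW and Kendall, $J_1(u)=J_2(u)=u-1/2$ and $A(u)=u(1-u)/2$, so (2.5) fails on every interval.

For $\mathcal G\subset\mathcal F_2$, the best uniform gain over $J$ is

$$\Gamma(J,\mathcal G):=\sup_K\ \inf_{f\in\mathcal G}\mathrm{ARE}^*_f(K/J)\ \ge 1.$$

Let $\mathcal C(\mathcal G)$ be the closed convex cone generated by $\{S_f:f\in\mathcal G\}$, and let $\Pi$ be the projection onto it. Cone projections are a familiar tool in efficiency problems [1, 4, 20], and the next statement is a routine use of them.

**Proposition 2.1.** *Assume that $\{S_f:f\in\mathcal G\}$ is connected. Then $\Gamma(J,\mathcal G)=\|J\|^2/\|\Pi J\|^2$, and the supremum is attained at $K=\Pi J$. Moreover, $J$ is admissible over $\mathcal G$ if and only if $J\in\mathcal C(\mathcal G)$. If it is not, then $\Gamma(J,\mathcal G)>1$.*

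*Proof.* We have $\langle \Pi J,S_f\rangle\ge\langle J,S_f\rangle>0$ for $f\in\mathcal G$. Thus $\mathrm{ARE}^*_f(\Pi J/J)\ge\|J\|^2/\|\Pi J\|^2$, and this exceeds one unless $J\in\mathcal C(\mathcal G)$.

Conversely, let $\|K\|=\|J\|=1$ and $\mathrm{ARE}^*_f(K/J)\ge\lambda^2$ on $\mathcal G$, with $\lambda>0$. By connectedness, $\langle K,S_f\rangle$ has constant sign, say positive. Then $\langle K-\lambda J,S\rangle\ge0$ for all $S\in\mathcal C(\mathcal G)$. The choice $S=\Pi J$ gives

$$\lambda\|\Pi J\|^2\le\langle K,\Pi J\rangle\le\|\Pi J\|.$$

So $\lambda\le1/\|\Pi J\|$. If $\Pi J=J$ and $\lambda=1$, the same inequalities force $K=J$. ∎

Connectedness holds for all classes used below. Indeed, $S_f$ varies continuously along a segment $(1-s)h_0+sh_1$, by dominated convergence, since the reciprocals are bounded by $1/h_0+1/h_1$. This settles every class whose functions $h$ form a convex set, and also the union $\mathcal F_{\rm SU}\cup\mathcal F_{\rm LC}$ of two such classes that meet. In $\mathcal F_{\rm U}$, join $h$ to the tent function with the same mode, and then move the mode.

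It remains to determine which products $J_1\otimes J_2$ lie in the cone. Without shape restrictions, all of them do. The reason is that a narrow spike in $h$ dictates the first factor of $S_f$ and hardly affects the second.

**Proposition 2.2.** *The rank autocorrelation $J$ is admissible*

*(i) over $\mathcal F_2$, for all score functions $J_1,J_2$;*

*(ii) over $\mathcal F_{\rm S}$, if $J_1$ and $J_2$ are skew-symmetric about $1/2$;*

*(iii) over $\mathcal F_{\rm U}$, if $J_2$ is linear.*

*In particular, SWW and Kendall are admissible over each of these classes.*

*Proof.* (i) Fix $f_0\in\mathcal F_2$ and a $C^1$ function $\alpha\ge0$ with compact support in $(0,1)$. Let $\eta_\epsilon$ be the triangular density on $[-\epsilon,\epsilon]$, with $\epsilon$ small. For $a$ in the support of $\alpha$, consider the density-quantile function $h_0+N\eta_\epsilon(\cdot-a)$. Its kernel $S_f$, divided by $N$, converges in $\mathcal K$ as $N\to\infty$ to

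$$-\eta_\epsilon'(\cdot-a)\otimes(F_0^{-1}-\rho_a),$$

where $\rho_a$ is the centered primitive of $I[|v-a|<\epsilon]/h_0(v)$. Integrating against $\alpha(a)\,da$ shows that $\mathcal C(\mathcal F_2)$ contains $(-\alpha'*\eta_\epsilon)\otimes F_0^{-1}+E_\epsilon$, where, after an integration by parts,

$$E_\epsilon(u,v)=\int\eta_\epsilon(u-a)\,\partial_a[\alpha(a)\rho_a(v)]\,da.$$

We have $\rho_a=O(\epsilon)$ uniformly. Before centering,

$$\partial_a\rho_a(v)=\frac{I[a+\epsilon<v]}{h_0(a+\epsilon)}-\frac{I[a-\epsilon<v]}{h_0(a-\epsilon)},$$

which is bounded and tends to zero for $v\ne a$. By Young's inequality and bounded convergence, $\|E_\epsilon\|\to0$ as $\epsilon\to0$. Hence $(-\alpha')\otimes F_0^{-1}\in\mathcal C(\mathcal F_2)$.

Since $A\ge0$ vanishes at 0 and 1, we can let $-\alpha'\to-A'=J_1$ in $L^2$. We can also let $F_0^{-1}\to J_2$ in $L^2$, by taking for $f_0$ the density of $J_2(U)+\sigma Z$ with $\sigma\to0$, where $U$ is uniform and $Z$ is an independent standard normal. Thus $J\in\mathcal C(\mathcal F_2)$, and Proposition 2.1 applies.

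(ii) Take $f_0$ and $\alpha$ symmetric, put equal spikes at $a$ and $1-a$, and integrate against $\alpha/2$. Now $\rho_a=\rho_{1-a}$ is defined from the union of two intervals. Its derivative in $a$ is again bounded and tends to zero almost everywhere, so the argument is unchanged.

(iii) Take $h_0(u)=\min\{1,u/\delta,(1-u)/\delta\}$, with $\delta$ so small that $h_0$ is constant near the support of $\alpha$. The spiked functions are then unimodal, and $F_0^{-1}(v)\to v-1/2$ in $L^2$ as $\delta\to0$. ∎

Shape restrictions reverse the conclusion. After an integration by parts, $S_f$ becomes the function $h(u)/h(v)$, which equals one on the diagonal. Mixtures are therefore constant on the diagonal, which is condition (2.5). This property is lost in the limits taken above, but it survives when spikes cannot be placed freely.

**Proposition 2.3.** *(i) Over $\mathcal F_{\rm LC}$, and over $\mathcal F_{\rm SU}\cup\mathcal F_{\rm LC}$, $J$ is admissible if and only if it is optimal at some density.*

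*(ii) Over $\mathcal F_{\rm SU}$, and over $\mathcal F_{\rm SU}\cap\mathcal F_{\rm LC}$, $J$ is admissible if and only if it is optimal at some symmetric density.*

*(iii) Let $0<\delta<1$, and let $\mathcal F^\delta$ consist of the $f\in\mathcal F_2$ that are non-increasing beyond their $(1-\delta)$-quantile. If $J$ is admissible over $\mathcal F^\delta$, then $A\,dJ_2$ is a constant multiple of Lebesgue measure on $(1-\delta,1)$.*

*In each case, an inadmissible $J$ has $\Gamma>1$.*

*Proof.* The last statement and the "if" parts follow from Proposition 2.1, since a density at which $J$ is optimal is log-concave.

For the converse in (i), suppose that $J\in\mathcal C(\mathcal F_{\rm SU}\cup\mathcal F_{\rm LC})$. Write $J=\lim_n\sum_ic_{ni}S_{f_{ni}}$, with finite sums and $c_{ni}\ge0$, and put

$$M_n(u,v):=\sum_ic_{ni}\,h_{ni}(u)/h_{ni}(v).$$

Let $\alpha,\beta\ge0$ be $C^1$ with compact support in $(0,1)$. Taking inner products with $-\beta'(v)\int_0^u\alpha$ yields

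$$\iint\alpha(u)\beta(v)M_n(u,v)\,du\,dv\ \longrightarrow\ \int\alpha A\,du\int\beta\,dJ_2. \tag{2.6}$$

Since $\int\alpha h\int\alpha/h\ge(\int\alpha)^2$, the choice $\beta=\alpha$ shows that $\sum_ic_{ni}$ is bounded.

Split $M_n=M_n'+M_n''$, where $M_n'$ collects the log-concave terms and $M_n''$ the others. Along a subsequence, their total weights $\ell_n$ and $k_n$ converge to some $\ell$ and $k$. By (2.2), the $M_n'$ are uniformly bounded and equicontinuous on compact sets. We may thus assume that they converge locally uniformly to a continuous $M'$, with $M'(v,v)=\ell$.

Symmetry and unimodality give $M_n''\le k_n$ on the open set $O_-:=\{|u-\frac12|>|v-\frac12|\}$, and $M_n''\ge k_n$ on $O_+:=\{|u-\frac12|<|v-\frac12|\}$. By (2.6), the measure

$$A(u)\,du\,dJ_2(v)-M'(u,v)\,du\,dv$$

is at most $k\,du\,dv$ on $O_-$, and at least $k\,du\,dv$ on $O_+$.

Every $v\in(0,1)$ is the second coordinate of a point of $O_-$, and $A>0$. So $dJ_2$ has a locally bounded density $B$. For almost every $v$, the function $u\mapsto A(u)B(v)-M'(u,v)$ is continuous, is at most $k$ on one side of $u=v$, and is at least $k$ on the other side, locally. Therefore

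$$A(v)B(v)=k+\ell\qquad\text{almost everywhere.}$$

This constant is positive because $J_2$ is not constant. Hence (2.5) holds, which proves (i).

In (ii), $J$ is optimal at some density by the same argument. All kernels in $\mathcal C(\mathcal F_{\rm S})$ are skew-symmetric in $u$. So $A$ is symmetric, and so is that density.

For (iii), repeat the argument on the square $(1-\delta,1)^2$, with $M_n'=0$, $O_-=\{u>v\}$ and $O_+=\{u<v\}$. ∎

Suppose that $J_1=J_2$, so that $J$ is the ordinary autocorrelation of a transform of the ranks. Optimality at $f$ then means that $\varphi_f$ is linear on $\{f>0\}$. As $f$ is continuous, it must be Gaussian. Hence *van der Waerden's is the only admissible rank autocorrelation with $J_1=J_2$*, over each of the four classes in (i) and (ii).

By (iii), SWW and Kendall become inadmissible as soon as the density is known to decrease beyond a fixed quantile, however extreme. This should be compared with Proposition 2.2(iii), where the mode may lie at any quantile.

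### 2.3. The Spearman-Wald-Wolfowitz and Kendall autocorrelations

The dominating kernel $\Pi J$ is not explicit and need not be a product. We now construct a dominating statistic that is itself a rank autocorrelation. Let $\Psi$ be the odd function on $(-1,1)$ given by

$$\Psi(x):=\begin{cases}\dfrac{5x^2}{16},&0\le x\le 2/3,\\[2mm] \dfrac1{10}\log\dfrac{54\,x(1-x^2)}5,&2/3<x<1.\end{cases}$$

It is decreasing on $(2/3,1)$, where it stays below $(\log4)/10<5/36=\Psi(2/3)$. In particular, $\Psi(x)\le5x/24$ on $[0,1)$. With $x=2u-1$, define the increasing score functions

$$K_1(u):=x-\Psi(x)/5,\qquad K_2(u):=4x+3x^3, \tag{2.7}$$

and put $K^\star:=K_1\otimes K_2$.

For $0\le x<1$, let $H(x)$ and $G(x)$ be the averages of $h$ and of $1/h$, respectively, over the two points $(1\pm x)/2$. With $P_3(x)=(5x^3-3x)/2$, we have $K_2=(29x+6P_3)/5$. Set

$$b_1(x):=\int_x^1y\,dy=\frac{1-x^2}2,\qquad b_3(x):=\int_x^1P_3(y)\,dy=\frac{(1-x^2)(5x^2-1)}8,$$

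$$\kappa:=\frac{\int_0^1\Psi\,(-dH)}{\int_0^1x\,(-dH)},\qquad \tau:=\frac{\int_0^1b_3G\,dx}{\int_0^1b_1G\,dx}.$$

Both ratios are scale-invariant, and $\tau$ is Hosking's L-kurtosis [14]. By (2.1), (2.4) and an integration by parts,

$$\mathrm{ARE}^*_f(K^\star/\mathrm{SWW})=\frac{(1-\kappa/5)^2\,(1+6\tau/29)^2}{N_1N_2}, \tag{2.8}$$

where

$$N_1:=3\int_0^1(x-\Psi/5)^2\,dx,\qquad N_2:=1+\frac37\Big(\frac6{29}\Big)^2=\frac{5995}{5887}.$$

The next inequality shows that a loss in the first factor of (2.8) is compensated in the second.

**Proposition 2.4.** *For $f\in\mathcal F_{\rm SU}\cup\mathcal F_{\rm LC}$, we have $\tau>0$ and $\kappa\le5/24$. Moreover, $\kappa\le\tau$ on $\mathcal F_{\rm SU}$, and $\kappa\le\tau+1/50$ on $\mathcal F_{\rm LC}$.*

*Proof.* In both classes, $H$ is non-increasing with $H(1)=0$, and $G$ is non-decreasing and unbounded. For log-concave $f$, this is because $h$ is concave and $1/h$ is convex. The bound $\kappa\le5/24$ follows from $\Psi(x)\le5x/24$. Put

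$$w_1(x):=\int_x^1b_1=\frac{(1-x)^2(2+x)}6,\qquad w_3(x):=\int_x^1b_3=\frac{x(1-x^2)^2}8.$$

Then $\int b_3G\,dx=\int w_3\,dG>0$, so $\tau>0$. For the remaining claims we may assume that $\tau<5/24$. Let $t:=16\tau/5<2/3$ and $W:=w_3-\tau w_1$.

*Step 1: a pointwise inequality.* We show that

$$\tau\exp\{20(\Psi(x)-\tau x)\}\le3e^2\,W(x),\qquad t\le x<1. \tag{2.9}$$

Write $y:=20\tau x$.

Suppose first that $t\le x\le5/8$. Then $\tau\le5x/16$, so that $y\le Y:=20\Psi(x)=25x^2/4$. The left side of (2.9) equals

$$\frac{5x}{16}\cdot\frac yY\,e^{Y-y}.$$

The factor $(y/Y)e^{Y-y}$ is at most 1 for $x\le2/5$, where $Y\le1$. For $2/5\le x\le5/8$, it is at most $e^{Y-1}/Y<1.74$. The right side of (2.9) is at least

$$3e^2\Big(w_3-\frac{5x}{16}w_1\Big)=\frac{5x}{16}\,\Delta(x),\qquad\Delta(x):=\frac{e^2}{10}(1-x)^2(2+19x+12x^2).$$

The polynomial $\Delta$ has only real roots, and so is log-concave on $[0,1)$. Since $\Delta(0)>1.47$, $\Delta(2/5)>3.06$ and $\Delta(5/8)>1.92$, (2.9) follows.

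Suppose next that $x\ge5/8$. Then

$$e^{20\Psi(x)}\le118\,x^2(1-x^2)^2.$$

For $x>2/3$ this holds because $(54/5)^2<118$. On $[5/8,2/3]$ it follows from $e^{20\Psi}\le e^{25/9}$, $x(1-x^2)\ge10/27$ and $e^{25/9}(27/10)^2<117.3$.

The function $xw_3/w_1=3x^2(1+x)^2/(8+4x)$ is increasing and exceeds $4/15$ at $x=5/8$. Hence $W\ge w_3\,(1-3y/16)$. After multiplying (2.9) by $20x$, it therefore suffices to check that

$$\frac{ye^{-y}}{1-3y/16}\le\frac{15e^2}{236}=0.4696\ldots,\qquad0\le y\le25/6.$$

The left side increases on $[0,4/3]$, decreases on $[4/3,4]$, and then increases again. Its values at $4/3$ and $25/6$ are $0.4686\ldots$ and $0.295\ldots$. This proves (2.9).

*Step 2: symmetric unimodal densities.* Here $G=1/H$. Rescale $f$ so that $H(t)=1$. By the definition of $\tau$, and since $W\ge-\tau/3$,

$$0=\int_0^1(b_3-\tau b_1)G\,dx=W(0)G(0)+\int_0^1W\,dG\ \ge\ -\frac\tau3+\int_t^1\frac W{H^2}\,(-dH). \tag{2.10}$$

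On $[t,1)$, (2.9) and $\log z\le z-1$ give

$$20(\Psi-\tau x)\le\log\frac{3W}{\tau H^2}+2+2\log H\le\frac{3W}{\tau H^2}+1+2\log H.$$

Integrate against the probability measure $-dH$ on $[t,1)$. By (2.10) and $\int_0^1\log z\,dz=-1$, the right side has integral at most $1+1-2=0$. On $[0,t]$ we have $\Psi(x)\le\tau x$. Thus $\int_0^1(\Psi-\tau x)(-dH)\le0$, that is, $\kappa\le\tau$.

*Step 3: log-concave densities.* If $\tau>1/5$, then $\kappa\le5/24<\tau+1/50$. Let therefore $\tau\le1/5$.

The function $H(|2u-1|)$ is the density-quantile function of a symmetric log-concave density with the same $\kappa$. Denote its L-kurtosis by $\bar\tau$. Step 2 gives $\kappa\le\bar\tau$, so it is enough to prove $\bar\tau\le\tau+1/50$.

By (2.2), the two values $h((1\pm x)/2)$ are of the form $H(1\pm r)$ with $|r|\le x$. Consequently,

$$0\le G-\frac1H\le\frac{x^2}{(1-x^2)H}.$$

Also, $b_3-\tau b_1\ge-\frac58(1-x^2)(\frac9{25}-x^2)_+$. With $\omega(x):=\frac58x^2(\frac9{25}-x^2)_+$, the identity $\int(b_3-\tau b_1)G=0$ then yields

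$$(\bar\tau-\tau)\int_0^1\frac{b_1}H\,dx\le\int_0^1\frac\omega H\,dx.$$

We conclude by a sign-change argument, as in Karlin and Novikoff [15]. Let $\epsilon:=(3/5)^5/4<1/50$. Direct integration shows that $\epsilon b_1-\omega$ is orthogonal to $1$ and to $x$ on $[0,1]$. It is positive at $0$ and on $[3/5,1)$, and is a convex quadratic function of $x^2$ on $[0,3/5]$. So it is negative exactly on some interval $(x_1,x_2)$.

Subtract from the convex function $1/H$ the line that meets it at $x_1$ and $x_2$. The difference has the same sign pattern as $\epsilon b_1-\omega$. Hence $\int(\epsilon b_1-\omega)/H\ge0$, and $\bar\tau-\tau\le\epsilon$. ∎

**Proposition 2.5.** *Let $K^\star$ be the rank autocorrelation with scores (2.7). Then*

*(i) $\mathrm{ARE}^*_f(K^\star/\mathrm{SWW})>1.02$ for all $f\in\mathcal F_{\rm SU}$;*

*(ii) $\mathrm{ARE}^*_f(K^\star/\mathrm{SWW})>1.01$ for all $f\in\mathcal F_{\rm LC}$;*

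*(iii) for any class $\mathcal G$ containing the Gaussian and logistic densities,*

$$\Gamma(\mathrm{SWW},\mathcal G)\le\frac{\pi^2}{18}\Big(1+\sqrt{3/\pi}\Big)<1.085.$$

*The same statements hold with Kendall in place of SWW.*

*Proof.* We first bound $N_1$. Direct integration gives

$$3\int_0^1x\Psi\,dx=\frac5{108}+\frac{\log6}{12}+\frac{\log(3/2)}{15}-\frac18>0.0976.$$

Next, $3\int_0^1\Psi^2=5/648+\mathrm E L^2/100$, where $Z$ is uniform on $(0,1)$, $X:=1-Z/3$ and

$$L:=\log Z+\log\big(18X(1+X)/5\big).$$

The second summand is decreasing and concave in $Z$, with values in $[\log4,\log7.2]$. The two summands are thus negatively correlated, and $\mathrm{Var}\,L\le1+(\log1.8)^2/4<1.09$. By Jensen's inequality, $0<\mathrm EL\le\log5.5-1<0.71$. Therefore $\mathrm EL^2<1.6$ and $3\int\Psi^2<0.024$. It follows that

$$N_1<1-\tfrac25(0.0976)+\tfrac1{25}(0.024)=0.96192,\qquad N_1N_2<0.9796.$$

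(i) Put $s:=\min(\tau,5/24)$. By Proposition 2.4,

$$(1-\kappa/5)(1+6\tau/29)\ge(1-s/5)(1+6s/29)\ge2783/2784,$$

because the middle expression is concave in $s$ and equals $1$ at $s=0$ and $2783/2784$ at $s=5/24$. By (2.8), the ARE is at least $(2783/2784)^2/0.9796>1.02$.

(ii) The same computation applies with $\tau+1/50$ in place of $\tau$. Since $\tau>0$, this substitution increases $1+6\tau/29$ by a factor of at most $728/725$. The ARE thus exceeds $1.02\,(725/728)^2>1.01$.

(iii) Let $S_0$ and $S_1$ be the Gaussian and logistic kernels, normalized to have norm one. The normalized SWW kernel has inner product $3/\pi$ with each of them. Also $0\le\langle S_0,S_1\rangle\le\sqrt{3/\pi}$, since $\sqrt{3/\pi}$ is the correlation between their first factors. If $\|K\|=1$ and $K$ has ARE at least $\lambda^2$ at both densities, then

$$\frac{6\lambda}\pi\le|\langle K,S_0\rangle|+|\langle K,S_1\rangle|\le\max_\pm\|S_0\pm S_1\|\le\big(2+2\sqrt{3/\pi}\big)^{1/2}.$$

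Finally, Kendall and SWW autocorrelations have the same efficacies [5, 12]. ∎

## 3. Some numerical results

Table 1 evaluates (2.8), using $N_1N_2\approx0.97939$. Its last column shows, for comparison, the gain available when $f$ is known and the optimal kernel $S_f$ is used. These rounded values play no role in the proofs.

| $f$ | $\kappa$ | $\tau$ | $\mathrm{ARE}^*_f(K^\star/\mathrm{SWW})$ | $\mathrm{ARE}^*_f(S_f/\mathrm{SWW})$ |
|---|---|---|---|---|
| Gaussian | 0.077 | 0.123 | 1.041 | 1.097 |
| Logistic | 0.098 | 0.167 | 1.050 | 1.097 |
| Gumbel | 0.068 | 0.150 | 1.056 | 1.522 |
| Laplace | 0.108 | 0.236 | 1.075 | 1.580 |
| Student, $\nu\downarrow2$ | 0.130 | 0.375 | 1.125 | $\infty$ |

*Table 1. Efficiencies with respect to the SWW and Kendall autocorrelations.*

At the Gaussian and logistic densities, $K^\star$ recovers between two fifths and one half of the possible gain, roughly. It also gains at both extremes of tail weight. The table shows this for heavy tails. For light tails, take $h(u)=\min\{1,u/\delta,(1-u)/\delta\}$, whose density approaches the uniform as $\delta\to0$. Then $\kappa\to-\infty$ and the ARE tends to infinity.

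The uniform margin is small for SWW because that statistic is already 91% efficient at two of the densities. It can be much larger for other scores. Consider the runs test, for which $J_1(u)=J_2(u)=\mathrm{sign}(u-1/2)$. For $f\in\mathcal F_{\rm SU}$, the function $q(x):=F^{-1}((1+x)/2)$ is convex with $q(0)=0$, so $\int_0^1xq\ge\frac23\int_0^1q$. Replacing $J_2$ with the linear score thus gives an ARE of

$$3\Big(\int_0^1xq\Big/\int_0^1q\Big)^2\ge\frac43$$

at every symmetric unimodal density.

For SWW and Kendall, we have shown that $1.02<\Gamma(\mathrm{SWW},\mathcal F_{\rm SU})<1.085$. We have not determined the exact value, which by Proposition 2.1 amounts to computing one cone projection.
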